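\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{(\Alph{theorem})}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On local equilibrium equations for the low-lying states of unsatisfiable random formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the bottom of the energy landscape of random $K$-satisfiability in the unsatisfiable phase. Let $K$ be large and let the clause density lie between $(1+2^{-K/1000})2^K\ln2$ and $2^{K+K/1000}$. We prove that the number of clusters of ground states is bounded in probability. The number of local equilibrium states within $t$ of the minimum energy grows exponentially in $t$ (when first the size and then $t$ go to infinity), and we determine the rate up to an error $2^{-K/25}$. For fixed $t$, each of these states has its own exact solution of the zero temperature local equilibrium equations. This solution describes the state away from a set of variables whose size is bounded in probability. Such exceptions cannot be avoided: for every $K\ge3$ and every density at which the minimum energy is extensive, with probability bounded away from zero no solution describes any ground state everywhere.
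\end{abstract}

\section{Introduction}

The cavity method at zero temperature \cite{MP,MZ} rests on a picture of the bottom of the energy landscape of a diluted system with $N$ variables. When the replica symmetry is broken in one step, this picture has three ingredients. The ground states fall into a few distant clusters. The number of local equilibrium states whose energy exceeds the minimum by $t$ grows like $e^{yt}$. Each of these states corresponds to a solution of the local equilibrium equations, also known as the min-sum or warning propagation equations.

Parisi \cite{P} examined the third ingredient for problems such as coloring and $K$-satisfiability. At zero energy his directional whitening turns every legal configuration into an exact solution. At positive energy he obtained only \emph{quasi-solutions}, which may fail at $o(N)$ nodes. He observed that the iteration oscillates on an odd ring, and he left open whether the states of a large random instance have \emph{bona fide} solutions.

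Much has been proved since then. The satisfiability threshold has the predicted value for large $K$ \cite{DSS} and, by a recent preprint, for every $K\ge3$ \cite{AV}. The minimum energy was estimated in \cite{ANP}, and its leading order is given by the M\'ezard--Parisi formula \cite{Pan}. At positive temperature, Gibbs measures can be decomposed into pieces that give quasi-solutions \cite{CP}. These results do not count the states at a bounded distance from a positive minimum energy, and they do not produce exact solutions for them.

The closest work concerns regular NAE-satisfiability with large $K$. Nam, Sly and Sohn \cite{NSS} proved that a bounded number of clusters contains most of the solutions in the condensed part of the \emph{satisfiable} phase. In the unsatisfiable phase, Bartha, Sun and Zhang \cite{BSZ} proved that the one-step prediction fails from a density of order $4^K/K^3$ up to $4^K/K$. They use the correspondence between clusters and solutions as a heuristic, in which a few cycles of free variables are neglected.

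In this note we prove the three ingredients for random $K$-satisfiability, when $K$ is large and the density lies in the exponentially wide part (\ref{range}) of the unsatisfiable phase. The rate $y$ is determined up to an error exponentially small in $K$. The correspondence between states and solutions holds up to a number of exceptional variables that is bounded in probability. In this range Parisi's question has the following answer. With probability close to one all the ground states are described by bona fide solutions, but this probability does not tend to one with $N$. The obstruction is his odd ring, and it appears for every $K\ge3$ as soon as the minimum energy is extensive.

The only difficult result that we import is the energy estimate of Achlioptas, Naor and Peres \cite{ANP}. Distant clusters are separated by a first moment bound on pairs, as in \cite{MMZ,AR}. The analysis of a core and of the small components outside it follows a method developed for planted instances \cite{AK,FMV}. First moment bounds, however, leave room for exponentially many clusters of ground states, each with an arbitrary structure on a linear number of variables. Two arguments remove this freedom. The first bounds the number of clusters by deleting a violated clause. It plays the role that Gaussian integration by parts has in Talagrand's work on the $p$-spin model \cite{T}. The second uses a measure on configurations that gives a substantial weight to each low-lying cluster and changes by a bounded factor when a clause is deleted. It allows us to treat these clusters almost as if they had been planted.

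\section{Describing the states of an unsatisfiable formula}

\subsection{Local equilibrium states}

The random formula $F$ is a list of $M=\lfloor\alpha N\rfloor$ independent clauses on $N$ Boolean variables. Each clause is a uniformly random ordered $K$-tuple of literals on distinct variables. The graph of $F$ joins each clause to its variables. The energy $H(\sigma)$ of a configuration $\sigma$ is the number of clauses it violates. The minimum energy is $E_0$, and the configurations attaining it are the \emph{ground states}. Distances are Hamming distances.

The parameters $K$ and $\alpha$ are fixed while $N\to\infty$. We write w.h.p.\ for ``with probability tending to one''. A sequence of random variables $X_N\ge0$ is \emph{tight}, or bounded in probability, if $\lim_{A\to\infty}\limsup_N\P(X_N>A)=0$.

A configuration is \emph{stable} if its energy cannot be lowered by changing at most $N/20$ variables. Join two stable configurations when their distance is at most $N/20$; they then have the same energy. A \emph{local equilibrium state}, or simply a \emph{state}, is a connected component of the resulting graph. We put
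\[
n_t=\#\{\text{states of energy at most }E_0+t\}.
\]
Thus $n_0$ is the number of clusters of ground states.

\subsection{The equations and the directional whitening}

To each clause $a$ and each variable $i\in a$ we attach a message $u_{a\to i}\in[0,1]$. The cavity field $h_{j\to a}$ represents the cost of making the literal of $j$ in $a$ true, in the absence of $a$:
\[
h_{j\to a}=\sum_{\substack{b\ni j:\ j\text{ has opposite}\\ \text{signs in }a\text{ and }b}}u_{b\to j}
\;-\sum_{\substack{b\ni j,\ b\ne a:\ j\text{ has the}\\ \text{same sign in }a\text{ and }b}}u_{b\to j}.
\]
The \emph{local equilibrium equations} are
\begin{equation}\label{lee}
u_{a\to i}=\min\Big\{1,\ \min_{j\in a\setminus i}(h_{j\to a})_+\Big\}.
\end{equation}
They always have the solution $u=0$, so we must say when a solution has something to do with a configuration. The local energy of the clause $a$ is
\[
e_a(\sigma)=\one\{\sigma\text{ violates }a\}+\sum_{j\in a}h_{j\to a}\,\one\{\text{the literal of $j$ in $a$ is true under }\sigma\}.
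\]
A solution \emph{describes $\sigma$ at $a$} if $\sigma$ minimizes $e_a$. It \emph{describes $\sigma$} if it does so at every clause.

We shall use the following standard facts of dynamic programming on a tree \cite{KFL}. Suppose that the graph of a formula is a tree. Clauses of any length are allowed, and a clause of length one sends the message $1$.
\begin{itemize}
\item The equations have a unique solution, with values in $\{0,1\}$. The iteration of (\ref{lee}) reaches it from any starting point, in a number of steps bounded by the length of the longest path.
\item Up to an additive constant, $e_a$ is the minimum of $H$ given the variables of $a$. Likewise $\sum_{b\ni j}u_{b\to j}\one\{\text{the literal of $j$ in $b$ is false}\}$ is, up to a constant, the minimum of $H$ given the variable $j$.
\item The solution describes exactly the ground states.
\end{itemize}

The \emph{directional whitening} of $\sigma$ is the parallel iteration of (\ref{lee}) from the following initial condition: $u_{a\to i}=1$ if all the literals of $a$ other than that of $i$ are false under $\sigma$, and $u_{a\to i}=0$ otherwise. When $H(\sigma)=0$ this is the analogue for satisfiability of the procedure of \cite{P}. When $H(\sigma)>0$ it need not converge.

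\subsection{Three theorems}

In the first two theorems $K$ is larger than an absolute constant and
\begin{equation}\label{range}
(1+2^{-K/1000})\,2^K\ln2\ \le\ \alpha\ \le\ 2^{K+K/1000}.
\end{equation}
Put $r=2^{-K}\alpha$ and $\psi(x)=1-x+x\ln x$. Define $x\in(0,1)$ and $y_*$ by
\[
r\,\psi(x)=\ln2,\qquad y_*=\ln(1/x).
\]
The first moment bound on the entropy at energy $eN$ is $\ln2-r\psi(e/r)$, and $y_*$ is its slope at the point $e=xr$ where it vanishes. We shall see that $y_*\ge2^{-K/1000}$.

\begin{theorem}\label{A}
Let $K$ be large and assume (\ref{range}). For each fixed $t\ge0$ the number $n_t$ is tight. In particular the number of clusters of ground states is tight. Moreover
\[
\lim_{t\to\infty}\liminf_{N\to\infty}\ \P\Big(\Big|\frac{\ln n_t}{t}-y_*\Big|\le2^{-K/25}\Big)=1 .
\]
For fixed $t$, w.h.p.\ each state of energy at most $E_0+t$ has diameter less than $2^{-K/4}N$ and is connected by moves that change at most $N^{2/3}$ variables.
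\end{theorem}

\begin{theorem}\label{B}
Let $K$ be large, assume (\ref{range}) and fix $t\ge0$. W.h.p.\ one can associate to every state $S$ of energy at most $E_0+t$ an exact solution $u^S$ of (\ref{lee}) and a set of variables $\Gamma_S$, with the following properties.
\begin{enumerate}
\item[(i)] At every clause with no variable in $\Gamma_S$, the solution $u^S$ describes every $\sigma\in S$. The messages sent by these clauses belong to $\{0,1\}$. The directional whitening of any $\sigma\in S$ agrees with them at all times after $O(\ln N)$ steps.
\item[(ii)] Different states have different solutions. If $\Gamma_S$ is empty, the configurations described by $u^S$ are exactly those of $S$.
\item[(iii)] The quantity $\max_S|\Gamma_S|$ is tight.
\item[(iv)] With probability at least $1-2^{-K/1000}-o(1)$, the set $\Gamma_S$ is empty for every state of energy $E_0$.
\end{enumerate}
\end{theorem}

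\begin{theorem}\label{C}
Let $K\ge3$, and let $\alpha$ be such that $E_0\ge cN$ w.h.p.\ for some $c>0$. Then
\[
\liminf_{N\to\infty}\ \P\big(\text{no solution of (\ref{lee}) describes any ground state}\big)>0 .
\]
\end{theorem}

The hypothesis of theorem \ref{C} holds for $\alpha>2^K\ln2$ by the first moment bound, and so it holds in the range (\ref{range}). By \cite[Theorem 1.1(ii)]{AV} it holds at every density above the satisfiability threshold.

Sections \ref{sep}--\ref{count} prove the first two theorems. Section \ref{miss} proves the third and can be read independently.

\section{Separating the valleys}\label{sep}

Until the end of section \ref{count} we assume (\ref{range}), and all the inequalities are meant for large $K$ and then large $N$. We allow $M=\alpha N+O(1)$, since we shall add and delete a bounded number of clauses. We use the constants
\[
\Lambda=2^{K/1000},\quad \eps=2^{-K/3},\quad \delta=2^{-K/4},\quad \rho=2^{-K/5},\quad \theta=2^{-K/14},\quad \eta=2^{-K/20},
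\]
\[
y_1=y_*+\eta,\qquad y_2=5\ln\Lambda .
\]
The following bounds will be needed:
\begin{equation}\label{par}
x\ge\Lambda^{-2},\qquad \Lambda^{-1}\le y_*\le2\ln\Lambda,\qquad r(1-\sqrt x)^2\ge\tfrac12\ln2 .
\end{equation}
The first follows from $x\ln(e/x)=1-\psi(x)\ge1/(\Lambda+1)$, and it gives the upper bound on $y_*$. The lower bound follows from $y_*^2\ge(1-x)^2\ge\psi(x)\ge(\ln2)/\Lambda$. For the last one, $2(1-z)^2-\psi(z^2)$ vanishes at $z=1$ and has derivative $-4\psi(z)\le0$, so it is nonnegative on $(0,1]$.

\subsection{Good formulae}

A configuration is \emph{low} if its energy is at most $(xr+\eps)N$. A clause \emph{supports} $i$ under $\sigma$ if its only true literal is that of $i$. The \emph{margin} of $i$ is the number of clauses supporting $i$ minus the number of violated clauses containing $i$. A formula is \emph{good} if it has the following properties.
\begin{itemize}
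\item[(G1)] $(xr-\eps)N\le E_0\le(xr+\eps/4)N$.
\item[(G2)] No two low configurations have their distance in $[\delta N,N/20]$.
\item[(G3)] In every low configuration, fewer than $\delta N$ variables have margin less than $18$.
\item[(G4)] $\sum_{\sigma\text{ not low}}e^{-y_2H(\sigma)}\le e^{-y_2(xr+\eps/2)N}$.
\end{itemize}

\begin{lemma}\label{good}
The formula $F$ is good w.h.p.
\end{lemma}

\begin{proof}
Since $\ln2-r(1-x)=-y_*xr$, we have
\begin{equation}\label{first}
\E\sum_\sigma x^{H(\sigma)}\le2^Ne^{-M2^{-K}(1-x)}=O(e^{-y_*xrN}).
\end{equation}
Markov's inequality gives the lower bound in (G1). It also shows that w.h.p.\ the sum in (G4) is at most
\[
e^{-(y_2-y_*)(xr+\eps)N}\,Ne^{-y_*xrN}=Ne^{-y_2xrN-(y_2-y_*)\eps N}.
\]
This gives (G4), because $y_2-y_*\ge0.6\,y_2$.

Theorem 1 of \cite{ANP} states the following (see the end of their Section 2 for clauses on distinct variables). There is a sequence $\xi_K=O(K2^{-K/2})$ such that, for every $x\in(0,1)$, a random formula of density $(1-\xi_K)2^K\ln2/\psi(x)$ has w.h.p.\ a configuration violating at most a fraction $x2^{-K}+o(1)$ of its clauses. Apply this to the first $(1-\xi_K)\alpha N$ clauses. The configuration obtained violates w.h.p.\ at most $2\xi_KrN$ of the other clauses. Since $2\xi_Kr<\eps/8$, (G1) follows.

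For (G2), take $\sigma,\tau$ at distance $\beta N$. A random clause is violated by both with probability $2^{-K}p$, where $p\le e^{-K\beta}$. Hence
\[
\E\,x^{(H(\sigma)+H(\tau))/2}=\Big(1-2^{-K}\big[1-x+(1-p)(1-\sqrt x)^2\big]\Big)^M .
\]
Let $\mathcal H$ be the binary entropy in natural units. By (\ref{par}), the expected number of low pairs at this distance is at most
\[
O(1)\exp N\big[\mathcal H(\beta)+y_*\eps-\tfrac12(1-e^{-K\beta})\ln2\big].
\]
For $\delta\le\beta\le1/K$ we have $\mathcal H(\beta)\le\beta(1+\frac14K\ln2)$ and $\frac12(1-e^{-K\beta})\ge0.31K\beta$. For $1/K\le\beta\le1/20$ we have $\mathcal H(\beta)<0.2$ and $\frac12(1-e^{-K\beta})\ln2>0.21$. Since $y_*\eps\le\delta$, the bracket is uniformly negative.

For (G3), put $z=\sqrt x$ and fix $\sigma$ and a set $D$ of $\beta N=\lceil\delta N\rceil$ variables. Let $f(a)=xz^{-|a\cap D|}$ if $a$ is violated, $f(a)=z$ if $a$ supports a variable of $D$, and $f(a)=1$ otherwise. Then $\prod_af(a)=x^{H(\sigma)}z^{g}$, where $g$ is the sum of the margins in $D$. With $w=K\beta(1/z-1)\le1$ we have $\E z^{-|a\cap D|}\le e^w\le1+w+w^2$. Therefore
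\[
\E f(a)\le1-2^{-K}\big[1-x+K\beta(1-z)^2-K^2\beta^2\big].
\]
If $\sigma$ is low and all the margins in $D$ are less than $18$, then $\prod_af(a)\ge e^{-y_*(xr+\eps+9\beta)N}$. Summing over $\sigma$ and $D$, the probability that (G3) fails is at most
\[
O(1)\exp N\Big[y_*\eps+\beta\Big(\ln\frac e\beta+9y_*-\frac K2\ln2+rK^2\beta\Big)\Big].
\]
The exponent is negative, because $\ln(e/\beta)\le1+\frac14K\ln2$ and $9y_*\le0.018K\ln2$.
\end{proof}

In a good formula, being at distance less than $\delta N$ is an equivalence relation on the low configurations, by (G2). We call its classes \emph{valleys}. Let $E(V)$ be the minimum energy in the valley $V$. A low configuration is stable exactly when it minimizes the energy in its valley. So the states of energy at most $(xr+\eps)N$ are the sets of minimizers of the valleys, and their diameter is less than $\delta N$.

We denote by $\sigma_V$ the lexicographically first minimizer in $V$. It does not depend on the order of the clauses.

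\subsection{Deleting a violated clause}

For a good formula and $y>0$ put
\[
Z=\sum_Ve^{-yE(V)},\qquad w_V=\frac{e^{-yE(V)}}Z,\qquad W_y=e^{yE_0}Z .
\]
The largest weight $w_V$ equals $1/W_y$. If the weight were spread over many valleys, a typical clause would be violated with weight about $e^{-y}2^{-K}$. For $y$ sufficiently above $y_*$ this contradicts the lower bound on $E_0$. The next lemma makes the argument precise.

\begin{lemma}\label{tight}
Let $\lambda(y)=(e^{-y}+8\theta)/(x-2\eps)$. For every $y>0$ and every integer $j\ge0$,
\[
\limsup_{N\to\infty}\P\big(F\text{ is good and }W_y>e^{jy}/\theta\big)\le\lambda(y)^j .
\]
We have $\lambda(y_1)<1$ and $\lambda(y_2)\le4\Lambda^{-3}$, so that $W_{y_1}$ and $W_{y_2}$ are tight.
\end{lemma}

\begin{proof}
The bounds on $\lambda$ follow from $x\ge\Lambda^{-2}$ and $8\theta+2\eps<\min\{\Lambda^{-2}\eta/2,\Lambda^{-5}\}$. We prove the main inequality by induction on $j$, for all $M=\alpha N+O(1)$ at once. The case $j=0$ is trivial. Let $j\ge1$ and $A=e^{jy}/\theta$.

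For a clause $a$ of a good formula $F$, let $Y(a)$ be the total weight of the valleys $V$ such that $\sigma_V$ violates $a$. By (G1), $\sum_aY(a)\ge(xr-\eps)N$. Now let $a$ be the last clause and write $F=F'+a$. The clauses are exchangeable, so
\begin{equation}\label{exch}
(xr-\eps)N\,\P(F\text{ good},\,W_y>A)\le M\,\E\big[\one\{F\text{ good},\,W_y>A\}\,Y(a)\big].
\end{equation}
At the price of an error $o(N)$ on the right we may assume that $F'$ is also good. Primes will refer to $F'$. Each valley $V$ of $F$ is contained in a valley $V'$ of $F'$, and different $V$ give different $V'$. Hence $Z\le Z'$. Since $E_0\le E_0'+1$, we get $W_y\le e^yW'_y$.

Suppose that $\sigma_V$ violates $a$. Then $E'(V')\le E(V)-1$, so that
\[
H(\sigma'_{V'})\le E'(V')+1\le E(V).
\]
Thus $\sigma'_{V'}$ is low for $F$ and belongs to $V$, and both inequalities are equalities. In other words $\sigma'_{V'}$ violates $a$ and $E(V)=E'(V')+1$. On the other hand, any valley $V'$ of $F'$ for which $\sigma'_{V'}$ satisfies $a$ contains a valley of $F$ with the same energy.

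Let $X$ be the total $w'$-weight of the valleys $V'$ such that $\sigma'_{V'}$ violates $a$. We have shown that $Y(a)Z\le e^{-y}XZ'$ and $Z\ge(1-X)Z'$. Using these bounds when $X\le1/2$, and $Y(a)\le1$ otherwise, we obtain
\[
Y(a)\le e^{-y}X+4X^2 .
\]

Now fix $F'$ and average over $a$. We have $\E_aX=2^{-K}$. Two configurations in different valleys both violate $a$ with probability at most $2^{-K}(19/20)^K\le2^{-K}\theta$. Therefore $\E_aX^2\le2^{-K}(1/W'_y+\theta)$. The event $W_y>A$ implies $W'_y>Ae^{-y}\ge1/\theta$. So (\ref{exch}) gives
\[
\P(F\text{ good},\,W_y>A)\le\lambda(y)\,\P(F'\text{ good},\,W'_y>Ae^{-y})+o(1),
\]
which completes the induction.
\end{proof}

\section{Whitening a valley}\label{white}

\subsection{A measure that tolerates the deletion of clauses}

The set of ground states can change completely when one clause is deleted. We replace it by a more robust object. Let $B(\sigma)$ be the ball of radius $N/40$ around $\sigma$. For any formula $F$, good or not, let $\nu_F$ be the probability measure on configurations proportional to the weight
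\begin{equation}\label{nu}
\frac{e^{-y_2H(\sigma)}}{\sum_{\tau\in B(\sigma)}e^{-y_2H(\tau)}}\ \exp\Big(-y_2\min_{\tau\in B(\sigma)}H(\tau)\Big).
\end{equation}
This measure has two useful properties.

First, it gives a substantial mass to every low-lying valley. Let $F$ be good, let $Q$ be the sum in (G4) and put $Z_V=\sum_{\sigma\in V}e^{-y_2H(\sigma)}$. For $\sigma\in V$, the low configurations in $B(\sigma)$ are exactly those of $V$. So the total weight (\ref{nu}) of $V$ lies between $e^{-y_2E(V)}Z_V/(Z_V+Q)$ and $e^{-y_2E(V)}$. The configurations that are not low have total weight at most $Q$, and $Q\le e^{-y_2(E_0+\eps N/4)}$. It follows that, for fixed $t$,
\begin{equation}\label{mass}
\nu_F(V)\ge\frac{e^{-y_2t}}{4W_{y_2}}\qquad\text{whenever }E(V)\le E_0+t .
\end{equation}

Second, adding a clause multiplies each weight (\ref{nu}) by a factor between $e^{-2y_2}$ and $e^{y_2}$. Hence $\nu_{F+a}\le\kappa\,\nu_F$, with $\kappa=e^{3y_2}=\Lambda^{15}$. Write $\P_\nu$ and $\E_\nu$ for the joint law of the random formula $F$ and of a sample $\sigma$ from $\nu_F$. For every function $f\ge0$ and every $\ell$,
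\begin{equation}\label{transfer}
\E_\nu\sum_Tf(F-T,\sigma,T)\le(\kappa M)^\ell\,\sup_{F',\sigma}\ \E f\big(F',\sigma,(a_1,\dots,a_\ell)\big).
\end{equation}
Here $T$ runs over the ordered $\ell$-tuples of clauses of $F$ in distinct positions, and $a_1,\dots,a_\ell$ are independent random clauses. Indeed there are at most $M^\ell$ choices of positions. For each choice $\nu_F\le\kappa^\ell\nu_{F-T}$, and $T$ is independent of $F-T$.

\subsection{Cores}

Fix a configuration $\sigma$ and a set of variables $D$. A clause is \emph{$D$-open} if all its true literals, if any, are on variables of $D$. Put
\[
\omega(D)=\sum_{a\ D\text{-open}}(|a\cap D|-1)_+ .
\]
We call $\sigma$ \emph{sparse} if $\omega(D)\le4|D|$ whenever $|D|\le4\delta N$.

\begin{lemma}\label{sparse}
$\P_\nu(\sigma\text{ is not sparse})=O(1/N)$.
\end{lemma}

\begin{proof}
Fix a nonempty $D$ with $|D|=\beta N\le4\delta N$ and put $z=\beta^{-1/2}$. Let $\phi(a)=z^{|a\cap D|-1}$ if $a$ is $D$-open and $|a\cap D|\ge2$, and $\phi(a)=0$ otherwise. For a fixed $\sigma$ and a random clause,
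\[
\E\phi(a)\le\sum_{j\ge2}\binom Kj\beta^j\,2^{j-K}z^{j-1}\le2^{-K}\,4K^2\beta^{3/2}.
\]
Thus $\kappa M\,\E\phi(a)\le|D|$. Expanding the product and applying (\ref{transfer}) to each order, we get
\[
\E_\nu z^{\omega(D)}\le\E_\nu\prod_a\big(1+\phi(a)\big)\le\sum_{\ell\ge0}\frac{|D|^\ell}{\ell!}=e^{|D|}.
\]
So $\P_\nu(\omega(D)>4|D|)\le(e\beta^2)^{|D|}$. There are at most $(e/\beta)^{|D|}$ sets of this size, and $\sum_{1\le k\le4\delta N}(e^2k/N)^k=O(1/N)$.
\end{proof}

We now extend the notion of core to positive energy. For a set of variables $C$ and $i\in C$, define:
\begin{itemize}
\item $s_i(C)$, the number of clauses that support $i$ and have all their variables in $C$;
\item $t_i(C)$, the number of clauses that contain $i$ and have no true literal on a variable of $C$.
\end{itemize}
The difference $g_i(C)=s_i(C)-t_i(C)$ is nondecreasing in $C$. It equals the margin of $i$ when $C$ contains all the variables. The set $C$ is an \emph{$m$-core} if $g_i(C)\ge m$ for all $i\in C$. A union of $m$-cores is an $m$-core, so there is a largest one.

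\begin{lemma}\label{size}
Let $F$ be good and let $\sigma$ be low and sparse. Delete any set of at most $\delta N$ clauses. In the remaining formula, the largest $10$-core of $\sigma$ omits fewer than $4\delta N$ variables.
\end{lemma}

\begin{proof}
We work in the remaining formula, where $\sigma$ is still sparse. Each deletion lowers the margin of at most one variable. So by (G3) the set $D$ of variables of margin less than $18$ has at most $2\delta N$ elements. As long as some $i\notin D$ has $g_i(D^c)\le9$, add it to $D$.

When $i$ is added, $g_i(D^c)$ is smaller than the margin of $i$ by at least $9$. So at least $9$ clauses containing $i$ are of one of two kinds: they support $i$ and meet $D$, or they are satisfied and have all their true literals on $D$. Such a clause meets $D$ and is $(D\cup\{i\})$-open, and its contribution to $\omega$ increases when $i$ is added. No contribution decreases. Hence each step increases $\omega(D)$ by at least $9$.

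If $|D|$ reached $\lfloor4\delta N\rfloor$ we would have $\omega(D)\ge9(2\delta N-1)>4|D|$, which is impossible. So the process stops earlier, and then $D^c$ is a $10$-core.
\end{proof}

From now on \emph{the core} of $\sigma$ is its largest $6$-core $C$ in $F$, and $\chi$ is the restriction of $\sigma$ to $C$. The variables of $U=C^c$ are called \emph{white}. Under the assumptions of lemma \ref{size}, $|U|<4\delta N$.

\begin{lemma}\label{rigid}
Let $\sigma$ be sparse. Suppose that $\tau$ differs from $\chi$ exactly on a set $D\subset C$ with $|D|\le\delta N$. Let $\tau'$ be obtained from $\tau$ by restoring the values of $\chi$ on $D$. Then $H(\tau')\le H(\tau)-2|D|$.
\end{lemma}

\begin{proof}
A clause satisfied by $\tau$ and violated by $\tau'$ contains a variable of $D$ and is not satisfied by $\chi$. There are at most $\sum_{i\in D}t_i(C)$ such clauses. A clause counted in $\sum_{i\in D}s_i(C)$ is satisfied by $\tau'$. It is violated by $\tau$ unless it contains a second variable of $D$, and there are at most $\omega(D)\le4|D|$ such exceptions. Hence $H(\tau)-H(\tau')\ge6|D|-4|D|$.
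\end{proof}

\subsection{Trees and rings of white variables}

The \emph{residual formula} of $\sigma$ consists of the $U$-open clauses that meet $U$, with their literals on $C$ removed. These literals are false under $\chi$. On configurations extending $\chi$, the energy $H$ equals the energy of the residual formula plus a constant.

Let $R$ be the graph of the residual formula, with $U$ as its set of variable nodes. Let $\Gamma(\sigma)$ be the set of variables in the components of $R$ that contain a cycle. Put $\ell_0=\lceil\ln N\rceil$. We call $\sigma$ \emph{regular} if it is low and sparse and each component of $R$ has at most one cycle, at most $N^{2/3}$ variables, and no path with $\ell_0+2$ clauses.

\begin{lemma}\label{rings}
We have $\P_\nu(F\text{ good},\ \sigma\text{ low and not regular})=o(1)$ and
\[
\E_\nu\big[\one\{F\text{ good},\ \sigma\text{ regular}\}\,|\Gamma(\sigma)|\big]\le40\rho^2 .
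\]
\end{lemma}

\begin{proof}
By lemma \ref{sparse} we may restrict all expectations to the event that $F$ is good and $\sigma$ is low and sparse.

A \emph{pattern} is an oriented path of $R$ together with $c\in\{0,1,2\}$ further edges of $R$ between its nodes, such that every clause node has degree at least two in the pattern. A path or a pattern is \emph{thin} if no white variable belongs to more than four of its clauses. There are at most $4(\ell+1)^{2c}$ shapes of patterns with $\ell$ clauses and $c$ further edges. We claim that for each shape with $1\le\ell\le\ell_0+2$,
\begin{equation}\label{pattern}
\E_\nu\,\#\{\text{thin patterns of this shape}\}\le(4\delta N)^{1-c}\rho^\ell .
\end{equation}

Let $T$ be the list of clauses of a thin pattern. Let $C'$ be the largest $10$-core of $\sigma$ in $F-T$, and let $U'$ be its complement. Then $C\cup C'$ is a $6$-core in $F$. Indeed the condition holds at the variables of $C$ by monotonicity. A variable of $C'\setminus C$ is white, so it belongs to at most four clauses of $T$, and restoring $T$ lowers its value of $g_i$ by at most four. It follows that $C'\subset C$, that is $U\subset U'$.

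Consequently the variables of the pattern lie in $U'$ and its clauses are $U'$-open. The set $U'$ depends only on $F-T$ and $\sigma$, and $|U'|<4\delta N$ by lemma \ref{size}.

For a fixed $\sigma$ and a fixed set $U'$ of this size, a random clause contains $j$ specified variables and is $U'$-open with probability at most
\[
(K/N)^j\,(\tfrac12+4\delta)^{K-j}\le2^{1-K}(2K/N)^j .
\]
Suppose that the shape has $n$ variable nodes. It then has $n+\ell+c-1\ge2\ell$ edges, so $n\ge\ell+1-c$. By (\ref{transfer}) and $M2^{-K}\le2rN$, the left side of (\ref{pattern}) is at most
\[
(4\kappa rN)^\ell\,(4\delta N)^n\,(2K/N)^{n+\ell+c-1}\le(4\delta N)^{1-c}\,(64\kappa rK^2\delta)^\ell ,
\]
where we used $8\delta K\le1$. Since $64\kappa rK^2\delta\le\Lambda^{17}\delta\le\rho$, this proves (\ref{pattern}).

By (\ref{pattern}), outside an event of probability $o(1)$ there is no thin pattern with $c=0$ and $\ell=\ell_0$, and none with $c=2$ and $\ell\le\ell_0+2$. The first statement excludes thin paths with $\ell_0+2$ or more clauses. Hence there is no thin pattern with $c=2$ at all.

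To remove the restriction to thin patterns, we make one observation. Suppose that a white variable $i$ belongs to five clauses of a path. Take the part of the path from the first to the fourth of these clauses, and add $i$ with its edges to the four clauses. At most two of these edges belong to the path. We obtain a connected subgraph with at least two independent cycles and with fewer clauses than the path.

Now suppose that some component of $R$ has two independent cycles. Among the connected subgraphs with this property, choose one with the fewest clauses. It contains a theta graph, two cycles sharing one node, or two disjoint cycles joined by a path. Each of these is a path with two further edges and has minimum degree two, so it is a pattern with $c=2$. By the observation and by minimality it is thin, a contradiction. So every component has at most one cycle. By the observation again, every path is then thin, and it has fewer than $\ell_0+2$ clauses.

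On this event, two distinct variables of the same component are the ends of a thin pattern with $c=0$. By (\ref{pattern}) the expected number of such pairs is at most $N$. So the probability of a component with more than $N^{2/3}$ variables is $O(N^{-1/3})$. This proves the first assertion.

Finally, let $\sigma$ be regular. Each variable of $\Gamma(\sigma)$ is the first node of a thin pattern with $c=1$: go to the cycle and turn around it. Hence the expectation in the second assertion is at most $\sum_{\ell\ge2}4(\ell+1)^2\rho^\ell\le40\rho^2$.
\end{proof}

In each valley $V$ that contains a regular configuration, choose one with $|\Gamma(\sigma)|$ as small as possible. Denote its partial configuration $\chi$ by $\chi_V$, and its set $\Gamma(\sigma)$ by $\Gamma_V$.

\begin{lemma}\label{all}
Fix $t\ge0$. W.h.p.\ every valley with $E(V)\le E_0+t$ contains a regular configuration, and the maximum of $|\Gamma_V|$ over these valleys is tight. With probability at least $1-\Lambda^{-1}-o(1)$, the set $\Gamma_V$ is empty whenever $E(V)=E_0$.
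\end{lemma}

\begin{proof}
Fix $A$, and suppose that $F$ is good and $W_{y_2}\le A$. By (\ref{mass}), each of the valleys in question has mass at least $e^{-y_2t}/(4A)$. We apply Markov's inequality and lemma \ref{rings}. The probability that, in addition, one of these valleys has no regular configuration is $o(1)$. For $k\ge1$, the probability that one of them has no regular configuration with $|\Gamma(\sigma)|<k$ is at most
\[
160\,Ae^{y_2t}\rho^2/k+o(1).
\]
Since $W_{y_2}$ is tight, the first two assertions follow. For the last one take $t=0$, $k=1$ and $A=\Lambda^5/\theta$. By lemma \ref{tight} the probability of failure is at most $4\Lambda^{-3}+160\Lambda^5\rho^2/\theta+o(1)\le\Lambda^{-1}+o(1)$.
\end{proof}

\subsection{Solving the equations}\label{solve}

We can now prove theorem \ref{B}. Let $V$ be a valley containing a regular configuration and let $S$ be its set of minimizers. Put $\Gamma_S=\Gamma_V$, and let $\chi=\chi_V$, $C$ and $U$ refer to the chosen configuration. Properties (iii) and (iv) are given by lemma \ref{all}.

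By lemma \ref{rigid}, every configuration of $S$ extends $\chi$. Conversely, a low configuration that extends $\chi$ is within distance $4\delta N$ of $V$, so it belongs to $V$ by (G2). Therefore
\begin{equation}\label{product}
S=\{\chi\}\times\prod_{\text{components of }R}\{\text{ground states of the component}\}.
\end{equation}

Let $\mathcal U$ be the compact convex set of the message vectors such that:
\begin{itemize}
\item $u_{a\to i}=1$ if $\chi$ makes false all the literals of $a$ other than that of $i$;
\item $u_{a\to i}=0$ if $\chi$ makes true some literal of $a$ other than that of $i$.
\end{itemize}
The initial condition of the directional whitening of any $\sigma\in S$ belongs to $\mathcal U$.

Take $u\in\mathcal U$ and $j\in C$. The clauses in which the literal of $j$ is true under $\chi$ send to $j$ a total of at least $s_j(C)$. The other clauses send a total of at most $t_j(C)$. Thus
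\begin{equation}\label{strong}
\begin{aligned}
h_{j\to a}&\ge6&&\text{if the literal of $j$ in $a$ is false under }\chi,\\
h_{j\to a}&\le-5&&\text{if it is true under }\chi .
\end{aligned}
\end{equation}
It follows that the right side of (\ref{lee}) maps $\mathcal U$ into itself. By Brouwer's theorem there is an exact solution $u^S\in\mathcal U$.

Consider the iteration inside $\mathcal U$. A white variable receives $0$ from every clause satisfied by $\chi$. By (\ref{strong}), the messages that white variables receive from the other clauses evolve according to the equations of the residual formula. On a tree component they therefore reach the unique solution of that component within $O(\ln N)$ steps, whatever the starting point.

Now let $a$ be a clause with no variable in $\Gamma_S$. By (\ref{strong}), its outgoing messages are determined by $\chi$ and by the messages received by its white variables. All these variables lie in tree components. So after one more step the messages sent by $a$ are constant, belong to $\{0,1\}$ and coincide with those of $u^S$.

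Next we check that $u^S$ describes $\sigma\in S$ at such a clause. By (\ref{strong}), at any clause all the minimizers of the local energy agree with $\chi$ on the variables of $C$ in that clause. Fix these values. There are three cases.
\begin{itemize}
\item If $a$ has no white variable, nothing remains to be checked.
\item If $a$ is $U$-open and meets $U$, then $e_a$ becomes the local energy of the residual clause. It is minimized by $\sigma$, by (\ref{product}) and the facts on trees.
\item If $\chi$ satisfies $a$, then $e_a$ becomes a constant plus one term for each white variable $j\in a$. Since $u^S_{a\to j}=0$, this term is, up to a constant, the minimum energy of the component of $j$ given the value of $j$. It is minimized by $\sigma_j$.
\end{itemize}
This proves (i).

Suppose that $\Gamma_S$ is empty and that $u^S$ describes $\tau$. Every variable of $C$ belongs to some clause, so $\tau$ extends $\chi$. Then $\tau$ minimizes all the local energies of the residual formula, whose graph is a forest. By (\ref{product}), $\tau\in S$.

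Finally, two different states are at distance more than $N/20>8\delta N$. So some variable belongs to both cores and has opposite values in them. By (\ref{strong}) the two solutions are different. This proves (ii), and theorem \ref{B} follows. \qed

\section{Counting the states}\label{count}

We turn to theorem \ref{A}. The bound on the diameter was obtained in section \ref{sep}. The connectivity follows from (\ref{product}) and lemma \ref{all}, by changing one component at a time. For a good formula and fixed $t$ we have
\[
n_t\le W_{y_1}e^{y_1t}.
\]
By lemma \ref{tight}, this gives the tightness of $n_t$ and the upper bound on its growth rate.

For the lower bound we add many clauses. The new ground state violates unusually few of them, and this is possible only if it could be selected among many states of the old formula.

Let $T$ be a list of $L$ new random clauses and put $F^+=F+T$. A superscript $+$ refers to $F^+$. Put
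\[
s=2^{-K}L,\qquad \Delta=E_0^+-E_0,\qquad v(\tau)=\#\{\text{clauses of $T$ violated by }\tau\}.
\]
We call an event \emph{likely} if its probability tends to one when first $N$ and then $L$ go to infinity. The following events are likely:
\begin{itemize}
\item both formulae are good, and $W^+_{y_1}\le s$;
\item the clauses of $T$ have pairwise disjoint sets of variables;
\item every valley of $F$ with $E(V)\le E_0+L$ contains a regular configuration.
\end{itemize}
On these events,
\begin{equation}\label{extend}
\text{if $\tau\in V$ is stable for $F^+$ and $E(V)\le E_0+L$, then $\tau$ extends }\chi_V .
\end{equation}
Indeed, restoring $\chi_V$ on the set $D$ of disagreements lowers $H$ by at least $2|D|$, by lemma \ref{rigid}. It raises $v$ by at most $|D|$.

\medskip\noindent\emph{An upper bound on $\Delta$.}
Let $\sigma$ be the first ground state of $F$ and let $V_0$ be its valley. A random clause is violated by $\sigma$ and contains a variable outside the domain of $\chi_{V_0}$ with probability at most $4\delta K2^{-K}$. By the law of large numbers, it is likely that $T$ has at most $\eta s$ such clauses.

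The configuration $\sigma$ is low for $F^+$. Let $V^+$ be its valley in $F^+$ and put $\tau=\sigma^+_{V^+}$, which belongs to $V_0$. Both $\sigma$ and $\tau$ extend $\chi_{V_0}$, by (\ref{product}) and (\ref{extend}). Hence
\[
E^+(V^+)\le E_0+v(\sigma)\le E_0+\eta s+v(\tau).
\]
Bounding one term by the sum over all the valleys of $F^+$, we get
\begin{equation}\label{delta}
e^{y_1(\Delta-\eta s)}\le\sum_{V^+}e^{-y_1(E^+(V^+)-E_0^+)}\,e^{y_1v(\sigma^+_{V^+})}.
\end{equation}

Condition on the unordered list of the clauses of $F^+$. Then $T$ is a uniform sample of $L$ of them, without replacement. Each $\sigma^+_{V^+}$ violates a fraction at most $2^{-K}(x+2\eps)$ of the clauses. So the conditional expectation of the right side of (\ref{delta}) is at most
\[
W^+_{y_1}\exp\big[s(x+2\eps)(e^{y_1}-1)\big]\le W^+_{y_1}\exp\big[s(1-x+2\eta)\big].
\]
By Markov's inequality it is likely that $y_1(\Delta-\eta s)\le s(1-x+3\eta)$. Using (\ref{par}), we obtain
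\begin{equation}\label{delta2}
\Delta\le s\Big(\frac{1-x}{y_*}+4\eta\Lambda\Big).
\end{equation}

\medskip\noindent\emph{The origin of the new ground state.}
Let $\sigma^+$ be the first ground state of $F^+$. By (G1) it violates a fraction between $2^{-K}(x-2\eps)$ and $2^{-K}(x+2\eps)$ of the clauses. With the same conditioning, it is likely that $|v(\sigma^+)-xs|\le\eta s$. Write $\psi=\psi(x)=1-x-xy_*$. By (\ref{delta2}),
\[
H(\sigma^+)-E_0=\Delta-v(\sigma^+)\le t,\qquad\text{where }\ t=s\Big(\frac\psi{y_*}+5\eta\Lambda\Big)\le L .
\]
Thus $\sigma^+$ lies in one of the $n_t$ valleys $V$ of $F$ with $E(V)\le E_0+t$, and it extends $\chi_V$ by (\ref{extend}). Let $B_V$ be the number of clauses of $T$ all of whose literals are made false by $\chi_V$. We conclude that it is likely that $B_V\le(x+\eta)s$ for at least one of these $n_t$ valleys.

Given $F$, each $B_V$ is binomial with mean at least $(1-4\delta K)s\ge(1-\eta)s$. Therefore
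\[
\P\big(B_V\le(x+\eta)s\mid F\big)\le e^{y_*(x+\eta)s}\,\E[x^{B_V}\mid F]\le e^{s[y_*(x+\eta)-(1-\eta)(1-x)]}\le e^{-s(\psi-\eta\Lambda)}.
\]
By a union bound it is likely that $n_t\ge e^{s(\psi-2\eta\Lambda)}$. Since $\psi\ge(\ln2)/\Lambda$ and $y_*\le2\ln\Lambda$, this gives
\[
\frac{\ln n_t}t\ge y_*\,\frac{\psi-2\eta\Lambda}{\psi+5\eta\Lambda y_*}\ge y_*-\eta\Lambda^3 .
\]
As $L$ runs over the integers, the values of $t$ form an arithmetic progression, and $n_t$ is nondecreasing in $t$. Since $\eta\Lambda^3<2^{-K/25}$, theorem \ref{A} follows. \qed

\section{Bona fide solutions can be missing}\label{miss}

In this section $K\ge3$ is arbitrary and we assume only that $E_0\ge cN$ w.h.p. We first construct a frustrated ring. We then show that, with probability bounded away from zero, the formula contains such a ring in all its ground states.

\subsection{An odd ring}

Take three variables $p_1,p_2,p_3$ and six clauses
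\[
b_j=(p_j\vee\cdots)\quad(j=1,2,3),\qquad c_{ij}=(\neg p_i\vee\neg p_j\vee\cdots)\quad(1\le i<j\le3).
\]
The dots are filled with positive literals on $6K-9$ distinct \emph{auxiliary} variables. The variables $p_j$ appear in no other clause. If all the auxiliary variables are false, the six clauses have energy $2$ when one or two of the $p_j$ are true, and energy $3$ otherwise.

\begin{lemma}\label{odd}
Suppose that in $\sigma$ all the auxiliary variables are false and that one or two of the $p_j$ are true. Then no solution of (\ref{lee}) describes $\sigma$.
\end{lemma}

\begin{proof}
Suppose that $u$ describes $\sigma$. Changing one variable in $e_a$ gives two rules.
\begin{itemize}
\item If $\sigma$ violates $a$, then $h_{j\to a}\ge1$ for all $j\in a$. So all the messages sent by $a$ equal $1$.
\item If $a$ has two true literals, then both have $h_{j\to a}\le0$. So all the messages sent by $a$ vanish.
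\end{itemize}
Put $c_{ji}=c_{ij}$, $w_j=u_{b_j\to p_j}$ and $v_{ij}=u_{c_{ij}\to p_j}$. For $\{i,j,k\}=\{1,2,3\}$ we have
\[
h_{p_j\to b_j}=v_{ij}+v_{kj},\qquad v_{ij}=\min\{m_{ij},(w_i-v_{ki})_+\}.
\]
Here $m_{ij}=m_{ji}\in[0,1]$ collects the fields of the auxiliary variables of $c_{ij}$.

Suppose that $p_1,p_2$ are true and $p_3$ is false. The clause $c_{12}$ is violated, so $v_{12}=v_{21}=1$, and then $v_{13}=v_{23}=0$. But $b_3$ is violated, which requires $v_{13}+v_{23}\ge1$.

Suppose that only $p_1$ is true. The clause $c_{23}$ has two true literals, so $v_{23}=v_{32}=0$. The clauses $b_2$ and $b_3$ are violated, so $w_3=1$ and $v_{12}=v_{13}=1$. In particular $m_{13}=1$, whence $v_{31}=1$. Then $v_{12}\le(w_1-v_{31})_+=0$, again a contradiction. The other cases follow by symmetry.
\end{proof}

\subsection{Attaching the ring to all the ground states}

Put $L=3(6K-9)$ and let $F'$ be a formula with $M-L-6$ clauses, with energy $H'$ and minimum energy $E'_0$. Consider lists $(\lambda_1,\dots,\lambda_L)$ in which each $\lambda_k$ is a $(K-1)$-tuple of literals on distinct variables. We call such a list an \emph{anchor} for $F'$ if, for every configuration $\tau$,
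\begin{equation}\label{anchor}
H'(\tau)\ge E_0'+\#\{k:\ \lambda_k\text{ has a true literal under }\tau\}.
\end{equation}

Anchors are common. Let $F'$ be random and add $L$ random clauses. By exchangeability and the hypothesis on $E_0$, the first ground state of the enlarged formula violates all the $L$ clauses with probability bounded away from zero. On this event the enlarged formula has minimum energy $E_0'+L$. So $H'(\tau)-E_0'$ is at least the number of added clauses that $\tau$ satisfies, and the first $K-1$ literals of these clauses form an anchor. Hence the expected number of anchors is at least $c_1N^{(K-1)L}$, with $c_1>0$.

W.h.p.\ at least $\frac12e^{-K\alpha}N$ variables do not appear in $F'$. There are only $O(N^{(K-1)L})$ lists. So the same lower bound holds, with a smaller $c_1$, if we count anchors only on this event.

Given an anchor, choose $6K-6$ distinct variables that appear neither in $F'$ nor in the anchor. Use them as the three $p_j$ and the auxiliary variables, and add the six clauses of the ring. For each auxiliary variable $z$ add three \emph{guard} clauses $(\neg z\vee\lambda_k)$, using each $\lambda_k$ once in a fixed order. We call these $L+6$ clauses an \emph{anchored ring}.

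Consider the resulting formula. If an auxiliary variable is true, each of its three guards is either violated or has a true literal in its $\lambda_k$. By (\ref{anchor}) the energy is then at least $E'_0+3$. If all the auxiliary variables are false, the minimum energy is $E_0'+2$, and it requires one or two of the $p_j$ to be true. So lemma \ref{odd} applies to every ground state.

It remains to show that $F$ has this form with probability bounded away from zero. Let $X$ be the number of ordered choices of $L+6$ clauses of $F$ that form an anchored ring for the rest of the formula. A specified clause has probability at least $(2N)^{-K}$. Counting the positions, the anchors and the new variables, we find
\[
\E X\ge c_2\,N^{L+6}\,N^{(K-1)L}\,N^{6K-6}\,N^{-K(L+6)}=c_2>0 .
\]

The variables $p_j$ and the clauses $c_{ij}$ form a cycle of length six in the graph of $F$. This cycle determines the set of clauses of the anchored ring. Indeed $b_j$ is the only other clause containing $p_j$, and the guards are the only other clauses containing auxiliary variables. Hence $X\le(L+6)!\,Y$, where $Y$ is the number of cycles of length six.

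A union of two cycles has at least as many edges as nodes, so its expected number of copies is bounded. Thus $\E Y^2=O(1)$. We conclude that $\P(X>0)\ge(\E X)^2/\E X^2$ is bounded away from zero, and theorem \ref{C} follows. \qed

\section{Conclusions}

For large $K$ and in the range (\ref{range}), the low-lying states of random $K$-satisfiability have the structure assumed by the cavity method. The number of clusters of ground states is tight, and the number of states grows exponentially with the excess energy, at a rate within $2^{-K/25}$ of $y_*$. Each state at a bounded distance from the minimum energy consists of a frozen core, a forest of white variables and a tight number of variables attached to rings.

In the same range, the quasi-solutions of \cite{P} for these states can be replaced by exact solutions, whose disagreement with the state is confined to the components with a ring. With probability at least $1-2^{-K/1000}-o(1)$, directional whitening converges from every ground state, and its limits are in one-to-one correspondence with the clusters of ground states. With a probability that stays positive, no solution describes any ground state. This last statement holds for all $K\ge3$ whenever the minimum energy is extensive.

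Theorems \ref{A} and \ref{B} do not cover small $K$, nor the window of relative width about $2^{-K/1000}$ just above the threshold. We have not optimized the constant $1/1000$; by analogy with \cite{BSZ} one expects the picture to break down at densities of order $4^K/K^3$. The limiting law of $n_0$ and the corresponding theorems for the coloring problem remain open.

\end{document}
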